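\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\nt}{\mathit{not}\ }
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\theory}{\mathit{Th}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\contrary}[1]{\overline{#1}}
\newcommand{\contraryempty}{\contrary{\phantom{a}}}

\title{A Short Proof of the Stable Semantics Correspondence between Non-flat
Assumption-based Argumentation and Logic Programs with Negation as Failure in
the Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

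\begin{document}
\maketitle

\begin{abstract}
Rapberger, Ulbricht and Toni showed that the stable models of a logic program
(LP) with negation as failure in the head correspond to the stable extensions
of a non-flat assumption-based argumentation (ABA) framework. We give a short,
self-contained proof of this theorem in full generality. It compares the two
formalisms on a single rule and then obtains both directions from a chain of
three equivalences. We also prove that stable extensions and stable models are
in bijection when translating from ABA to LPs. For set-stable semantics, we
show that the correspondence fails in general, and prove it for LPs without
positive body atoms.
\end{abstract}

\section{Introduction}
Logic programming and computational argumentation both describe reasoning from
hypotheses that may have to be withdrawn, and translations between them go back
to the beginnings of abstract argumentation~\cite{Dung95}. The translation into
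\emph{assumption-based argumentation (ABA)}~\cite{BDKT97} is particularly
direct: the rules of a \emph{logic program (LP)} are kept as they are, and each
negation as failure (naf) literal $\nt p$ becomes an assumption with contrary
$p$. Programs without naf in the head yield \emph{flat} frameworks, in which no
rule concludes an assumption. This case has been studied in
detail~\cite{BDKT97,SchulzT16,CaminadaS17}, also for disjunctive
programs~\cite{HeyninckA}.

Rapberger, Ulbricht and Toni~\cite{RUT24} extended the translation to
\emph{LPs with naf in the head}~\cite{InoueS98}, which yield non-flat
frameworks. Their main theorem~\cite[Theorem~3.4]{RUT24} says that a set $I$ of
atoms is a stable model iff $\Delta(I)=\{\nt p\mid p\notin I\}$ is a stable
extension. Their proof treats the two directions separately and verifies seven
claims, using a notion of reachability, a minimal counterexample, and an
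induction on the height of derivations.

Our proof passes through the following condition: the literals derivable from
$\Delta(I)$ are exactly those in $I\cup\Delta(I)$. This condition is not new.
Reading naf literals as fresh atoms goes back to Eshghi and
Kowalski~\cite{EshghiK89}. Schulz and Toni~\cite[Lemma~1]{SchulzT16} use the
condition to relate answer sets to flat ABA, with a proof that relies on the
absence of naf in the head. For LPs with naf in the head, Alferes et
al.~\cite{ALPPP00} and Leite~\cite{Leite03} take it as the \emph{definition} of
a stable model, and its agreement with the definition by reducts is recorded,
e.g., in~\cite[Section~2.1]{SlotaBL14}. That agreement is the substance of the
theorem, so we prove it rather than quote it.

The simplification comes from comparing \emph{models} instead of derivations.
Derivations in the framework and in the reduct differ once assumptions can be
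derived. However, an arbitrary set $J$ of atoms is a model of the reduct with
respect to $I$ exactly when $J\cup\Delta(I)$ violates no rule of the framework.
Evaluating atoms in one set and naf literals in another is a familiar device,
used for instance in SE-models~\cite{Turner03}. Here it handles both kinds of
heads, minimality, and both directions of the theorem at once.

The paper contains the following results.
\begin{itemize}
\item We give a short proof of the main theorem of~\cite{RUT24}, for all LPs
with naf in the head (Theorem~\ref{thm:main}). It depends only on
Lemmas~\ref{lem:least} and~\ref{lem:rule}, each proved in a few lines.
\item We deduce the bijection between stable extensions and stable models for
the LP-ABA fragment, correcting its formulation in~\cite{RUT24}, and give a
one-step translation for arbitrary ABA frameworks.
\item We show by an example that the set-stable correspondence stated
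in~\cite{RUT24} fails for general LPs, and prove it for LPs without positive
body atoms.
\end{itemize}

\section{Background}
Our notation is close to that of~\cite{RUT24}. Rule bodies are always finite;
no other set needs to be.

\subsection{Logic programs with negation as failure in the head}
Let $H$ be a set of atoms. A \emph{literal} is an atom $p\in H$ or a naf
literal $\nt p$ with $p\in H$. An \emph{LP over $H$} is a set $P$ of rules $r$,
each consisting of a literal $\head(r)$ and a set $\body(r)$ of literals. We
put
\[
\body^+(r)=\body(r)\cap H,\qquad \body^-(r)=\{p\in H\mid \nt p\in \body(r)\},
\]
and define $\head^+(r)$ and $\head^-(r)$ in the same way from $\{\head(r)\}$.
The \emph{reduct} of $P$ with respect to $I\subseteq H$ is
\[
P^I=\{\head^+(r)\gets \body^+(r)\mid r\in P,\ \body^-(r)\cap I=\emptyset,\
\head^-(r)\subseteq I\}.
\]
Its rules with empty head are called \emph{constraints}. A set $J\subseteq H$
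\emph{violates} a rule $C\gets B$ of $P^I$ if $B\subseteq J$ and
$C\cap J=\emptyset$. It is a \emph{model} of $P^I$ if it violates none of these
rules.

\begin{definition}[\cite{InoueS98}]\label{def:stable}
A set $I\subseteq H$ is a \emph{stable model} of $P$ if it is a
$\subseteq$-minimal model of $P^I$.\footnote{In~\cite[Definition~2.2]{RUT24}
this is also phrased as minimality among the \emph{supported} models of $P^I$,
those in which each atom heads a rule whose body lies in the model. The two
phrasings agree. If $P^I$ has models, their intersection is the least model. It
is supported, since deleting an unsupported atom would leave a model. Hence it
is the only minimal member of either family.}
\end{definition}

In~\cite{RUT24}, $H$ is the set of atoms occurring in $P$. A larger $H$ gives
the same stable models, because atoms not occurring in $P$ can be deleted from
any model.

\begin{example}\label{ex:running}
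Let $H=\{p,q,s\}$ and let $P$ consist of the rules
\begin{align*}
p\gets\nt q && q\gets\nt p && s\gets q && \nt q\gets s.
\end{align*}
The reduct for $I_1=\{p\}$ has the rules $p\gets$ and $s\gets q$, so $I_1$ is
stable. The reduct for $I_2=\{q,s\}$ has the rules $q\gets$, $s\gets q$ and
$\emptyset\gets s$. It has no model, so $I_2$ is not stable.
\end{example}

\subsection{Assumption-based Argumentation}
An \emph{ABA framework (ABAF)}~\cite{BDKT97} is a tuple
$D=(\cL,\cR,\cA,\contraryempty)$. Here $\cL$ is a set of sentences, $\cR$ is a
set of rules $r$ with $\head(r)\in\cL$ and $\body(r)\subseteq\cL$, and each
\emph{assumption} $a\in\cA\subseteq\cL$ has a \emph{contrary}
$\contrary{a}\in\cL$. For $S\subseteq\cA$ we write
$\contrary{S}=\{\contrary{a}\mid a\in S\}$.

A \emph{derivation} from $S\subseteq\cA$ is a finite rooted tree labelled with
sentences. Each node either is a leaf with label in $S$, or has label
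$\head(r)$ for some $r\in\cR$ and one child labelled $b$ for each
$b\in\body(r)$. The set of root labels of derivations from $S$ is denoted by
$\theory_D(S)$.\footnote{The trees in~\cite{RUT24} have a dummy leaf $\top$
below each fact, and the rule at each node must be unique among the rules used.
Neither convention affects $\theory_D(S)$. For the second, fix for each
derivable sentence outside $S$ the top rule of a derivation of least height,
and unfold only these rules.} We let $\cl(S)=\theory_D(S)\cap\cA$.

\begin{definition}\label{def:aba}
A set $S\subseteq\cA$ \emph{attacks} $a\in\cA$ if
$\contrary{a}\in\theory_D(S)$. It is \emph{closed} if $\cl(S)=S$, and
\emph{conflict-free} if it attacks none of its members. It is a \emph{stable
extension}, written $S\in\stb(D)$, if it is closed, conflict-free, and attacks
every member of $\cA\setminus S$.
\end{definition}

A set $X\subseteq\cL$ \emph{violates} $r\in\cR$ if $\body(r)\subseteq X$ and
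$\head(r)\notin X$. It \emph{respects} $\cR$ if it violates no rule of $\cR$.
All we need to know about derivations is the classical least model property of
Horn rules~\cite{vanEmdenK76}.

\begin{lemma}\label{lem:least}
For every $S\subseteq\cA$, the set $\theory_D(S)$ is the least superset of $S$
that respects $\cR$.
\end{lemma}
\begin{proof}
One-node trees show that $S\subseteq\theory_D(S)$. Joining derivations of the
body of a rule below a new root derives its head, so $\theory_D(S)$ respects
$\cR$. If $X\supseteq S$ respects $\cR$, then every label of a derivation from
$S$ lies in $X$, by induction from the leaves to the root.
\end{proof}

\section{Stable Semantics Correspondence}
We first prove the main theorem, which concerns the translation of LPs into
ABAFs. We then turn to translations in the opposite direction.

\subsection{From LPs to ABAFs}
\begin{definition}[\cite{BDKT97,RUT24}]
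For an LP $P$ over $H$, the ABAF $D_P$ has the assumptions
$\cA=\{\nt p\mid p\in H\}$, the language $H\cup\cA$, the rules $P$, and the
contraries $\contrary{\nt p}=p$. For $I\subseteq H$, let
$\Delta(I)=\{\nt p\mid p\in H\setminus I\}$.
\end{definition}

\begin{example}
In Example~\ref{ex:running}, the set $\Delta(I_1)=\{\nt q,\nt s\}$ derives only
$p$ besides its own members, and it is a stable extension. The set
$\Delta(I_2)=\{\nt p\}$ derives $q$, $s$, $\nt q$ and finally $p$, although no
rule of $P^{I_2}$ has head $p$.
\end{example}

Thus a derivation in $D_P$ need not have a counterpart in the reduct.
Violations of rules, in contrast, always match.

\begin{lemma}\label{lem:rule}
For all $I,J\subseteq H$, the set $J$ is a model of $P^I$ iff $J\cup\Delta(I)$
respects $P$.
\end{lemma}
\begin{proof}
Let $X=J\cup\Delta(I)$. For an atom $p$, we have $p\in X$ iff $p\in J$, and
$\nt p\in X$ iff $p\notin I$. Hence, for each $r\in P$,
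\[
\begin{array}{lclcl}
\body(r)\subseteq X &\iff& \body^+(r)\subseteq J
   &\text{and}& \body^-(r)\cap I=\emptyset,\\[2pt]
\head(r)\notin X &\iff& \head^+(r)\cap J=\emptyset
   &\text{and}& \head^-(r)\subseteq I.
\end{array}
\]
The two conditions on $X$ say that $X$ violates $r$. The two on $I$ say that
$r$ contributes a rule to $P^I$, and the two on $J$ say that $J$ violates that
rule.
\end{proof}

We can now prove~\cite[Theorem~3.4]{RUT24}.

\begin{theorem}\label{thm:main}
For every LP $P$ over $H$ and every $I\subseteq H$, the set $I$ is a stable
model of $P$ iff $\Delta(I)\in\stb(D_P)$.
\end{theorem}
\begin{proof}
Let $S=\Delta(I)$ and $T=\theory_{D_P}(S)$. The proper subsets of $I\cup S$
that contain $S$ are the sets $J\cup S$ with $J\subsetneq I$. Therefore
\begin{align*}
&I\text{ is a minimal model of }P^I\\
\iff{}&I\cup S\text{ is minimal among the supersets of $S$ that respect $P$}
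   &&\text{(Lemma~\ref{lem:rule})}\\
\iff{}&I\cup S=T &&\text{(Lemma~\ref{lem:least})}\\
\iff{}&S\in\stb(D_P) &&\text{(Definition~\ref{def:aba}).}
\end{align*}
For the last step, split the equation $I\cup S=T$ into $T\cap\cA=S$,
$T\cap H\subseteq I$, and $I\subseteq T$. These say, in this order, that $S$ is
closed, is conflict-free, and attacks every assumption outside $S$.
\end{proof}

Every set of assumptions of $D_P$ equals $\Delta(I)$ for exactly one
$I\subseteq H$. Hence $\Delta$ is a bijection from the stable models of $P$
onto $\stb(D_P)$.

\subsection{From ABAFs to LPs}
\paragraph{The LP-ABA fragment}
Following~\cite{RUT24}, we call $D=(\cL,\cR,\cA,\contraryempty)$ an
\emph{LP-ABAF} if its contrary function is injective and $\cL$ is the disjoint
union of $\cA$ and $\contrary{\cA}$. Renaming each assumption $a$ to
$\nt\contrary{a}$ turns $\cR$ into an LP $P_D$ over $H=\contrary{\cA}$.

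\begin{theorem}\label{thm:lpaba}
Let $D$ be an LP-ABAF and $S\subseteq\cA$. Then $S\in\stb(D)$ iff
$\contrary{\cA\setminus S}$ is a stable model of $P_D$, and in that case
$\contrary{\cA\setminus S}=\theory_D(S)\setminus\cA$. Hence
$S\mapsto\theory_D(S)\setminus\cA$ is a bijection from $\stb(D)$ onto the
stable models of $P_D$.
\end{theorem}
\begin{proof}
The renaming is a bijection of languages that turns $D$ into $D_{P_D}$ and $S$
into $\Delta(\contrary{\cA\setminus S})$, so Theorem~\ref{thm:main} gives the
equivalence. A stable extension $S$ attacks exactly the members of
$\cA\setminus S$, which gives the equation. Finally, every subset of $H$ equals
$\contrary{\cA\setminus S}$ for exactly one $S$.
\end{proof}

In~\cite[Theorem~3.10]{RUT24}, the stability of $S$ is said to be equivalent to
that of $\theory_D(S)\setminus\cA$. This has to be understood as the bijection
above, since it fails for arbitrary sets $S$.

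\begin{example}
Let $D$ be the LP-ABAF with assumptions $a,b$ and rules $\contrary{b}\gets$ and
$\contrary{a}\gets b$. Then $\theory_D(\emptyset)\setminus\cA=\{\contrary{b}\}$
is a stable model of $P_D$. But $\emptyset$ does not attack $a$, so it is not a
stable extension.
\end{example}

\paragraph{Arbitrary ABAFs}
General frameworks are treated in~\cite{RUT24} by first transforming them into
LP-ABAFs. This step can be skipped. Regard all sentences of $D$ as atoms, and
define the following LP over $\cL$:
\[
Q_D=\cR\cup\{a\gets\nt\contrary{a}\mid a\in\cA\}
       \cup\{\nt\contrary{a}\gets a\mid a\in\cA\}.
\]
The first added rules are the customary encoding of assumptions. The second
follow the reading of derived assumptions as constraints
in~\cite[Section~3.3]{RUT24}.

\begin{proposition}
For every ABAF $D$, the map $S\mapsto\theory_D(S)$ is a bijection from
$\stb(D)$ onto the stable models of $Q_D$.
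\end{proposition}
\begin{proof}
Consider the pairs $(S,I)$ with
\[
S=\{a\in\cA\mid\contrary{a}\notin I\},\qquad I=\theory_D(S),\qquad I\cap\cA=S.
\]
Each component determines the other. By Definition~\ref{def:aba}, the first
components are exactly the stable extensions. Now let $I\subseteq\cL$ and
define $S$ by the first equation. The reduct $Q_D^I$ consists of $\cR$, the
facts $a\gets$ for $a\in S$, and the constraints $\emptyset\gets a$ for
$a\in\cA\setminus S$. So its models are the sets $J$ that respect $\cR$ and
satisfy $J\cap\cA=S$. If there is such a set, then $\theory_D(S)$ is the least
one, by Lemma~\ref{lem:least}. Thus $I$ is a stable model iff the other two
equations hold.
\end{proof}

\section{Set-Stable Model Semantics}
An analogue of Theorem~\ref{thm:main} for set-stable semantics is stated for
all LPs in~\cite[Theorem~4.11]{RUT24}. In this section, we show that it needs a
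restriction.

\begin{definition}[\cite{CyrasST17,RUT24}]
In an ABAF, a closed and conflict-free set $S\subseteq\cA$ is \emph{set-stable}
if, for each $a\in\cA\setminus S$, it attacks some member of $\cl(\{a\})$.

For an LP $P$ over $H$, write $p\leadsto q$ if $\nt q\in\cl(\{\nt p\})$ in
$D_P$, and let $P_s=\{p\gets q\mid p\leadsto q,\ p\neq q\}$. A set
$I\subseteq H$ is a \emph{set-stable model} of $P$ if it is a minimal model of
$P^I\cup P_s$.
\end{definition}

An atom obtained through $P_s$ can trigger further rules of $P^I$, even when it
has no derivation in $D_P$.

\begin{example}\label{ex:counter}
Let $H=\{p,q,t\}$ and let $P$ consist of the rules
\begin{align*}
q\gets && \nt q\gets\nt p && t\gets p.
\end{align*}
Then $P_s=\{p\gets q\}$. For $I=H$, the program $P^I\cup P_s$ has the rules
$q\gets$, $p\gets q$ and $t\gets p$, so $I$ is a set-stable model. However,
$\Delta(I)=\emptyset$ derives only $q$. It attacks no member of
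$\cl(\{\nt t\})=\{\nt t\}$, so it is not set-stable in $D_P$.
\end{example}

The correspondence does hold when bodies contain only naf literals. This covers
the \emph{bipolar} LPs of~\cite{RUT24}, whose bodies consist of a single naf
literal.

\begin{proposition}\label{prop:sts}
Let $P$ be an LP over $H$ with $\body^+(r)=\emptyset$ for all $r\in P$. Then
$I\subseteq H$ is a set-stable model of $P$ iff $\Delta(I)$ is set-stable in
$D_P$.
\end{proposition}
\begin{proof}
Let $S=\Delta(I)$. Every rule of $P^I$ has an empty body and stems from a rule
$r\in P$ with $\body(r)\subseteq S$. If one of them is a constraint, then $P^I$
has no model. Moreover, $S$ derives $\head(r)\in\cA\setminus S$ and is not
closed, so both sides are false.

Otherwise, $P^I$ consists of facts; let $F$ be the set of their atoms. These
are derivable from $S$, and $F\cup S$ respects $P$ by Lemma~\ref{lem:rule}.
Hence $\theory_{D_P}(S)=F\cup S$, and $S$ is closed. The relation $\leadsto$ is
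reflexive and transitive by Lemma~\ref{lem:least}, so the least model of
$P^I\cup P_s$ is
\[
F^*=\{p\in H\mid p\leadsto q\text{ for some }q\in F\}\supseteq F.
\]
Thus $I$ is set-stable iff $I=F^*$, while $S$ is set-stable iff
$F\subseteq I\subseteq F^*$. It remains to see that $F\subseteq I$ implies
$F^*\subseteq I$. This holds because $S$ is closed: if $p\leadsto q$ and
$p\notin I$, then $\nt q\in S$, that is, $q\notin I$.
\end{proof}

\section{Discussion}
The main theorem of~\cite{RUT24} rests on one observation: the models of $P^I$
are the atomic parts of those sets of literals that respect $P$ and have naf
part $\Delta(I)$. No stability hypothesis enters this observation, so it serves
both directions. The only induction is the standard one in
Lemma~\ref{lem:least}, which involves neither negation nor reducts. The proof
does not invoke the theorem for normal programs; that theorem is a special
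case.

By comparison, the proofs in~\cite{RUT24} and, for the flat case,
in~\cite{SchulzT16} move between derivations and rules of the reduct, once in
each direction. Minimality is then the delicate point. In~\cite{RUT24} it is
exploited by deleting one underivable atom from a model, a step that needs
further care in the presence of positive loops. For the rules $p\gets q$ and
$q\gets p$, neither atom of the model $\{p,q\}$ is derivable, yet neither can
be deleted alone. The issue does not arise in Theorem~\ref{thm:main}, which
considers all subsets of $I$ together.

For set-stable semantics, Example~\ref{ex:counter} shows that the restriction
in Proposition~\ref{prop:sts} cannot simply be dropped. A correspondence for
all LPs under the same translation would require changing one of the two
definitions.

\end{document}
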